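# The Mazur theorem for strongly α(·)-paraconvex functions and monotone multifunctions: a characterization of the spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize the real Banach spaces $X$ on which every continuous strongly $\alpha(\cdot)$-paraconvex function is Gateaux differentiable on a residual set. They are exactly the spaces on which every monotone multifunction with nonempty values is single-valued on a residual set. They are also exactly the spaces satisfying Stegall's condition for Baire spaces of $\pi$-weight at most the density of $X$. In particular, this class is stable under closed subspaces and finite powers. Relative to a supercompact cardinal, it is consistent that it coincides with Stegall's class. Under the continuum hypothesis it is strictly smaller than the class of weak Asplund spaces.

**Keywords:** Gateaux differentiability, strongly paraconvex functions, $\alpha(\cdot)$-monotone multifunctions, minimal uscos, Stegall's class.

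## 1. Introduction

Let $X$ be a real Banach space. Call a property *generic* if it holds on a residual set. By the theorem of Mazur (1933), continuous convex functions on a separable $X$ are generically Gateaux differentiable. Spaces in which this conclusion holds are called *weak Asplund*.

Rolewicz extended the theorems of Mazur and Asplund (1968) to strongly $\alpha(\cdot)$-paraconvex functions. For Fréchet differentiability the outcome is complete. Rolewicz (2002) treated spaces with separable dual and Rolewicz (2005) all Asplund spaces, so convex and paraconvex functions single out the same spaces. For Gateaux differentiability, the known results give sufficient conditions (Rolewicz, 2006; Zajíček, 2008).

The same is true of generic single-valuedness of monotone multifunctions (Kenderov, 1976; Preiss, Phelps and Namioka, 1990). A very general sufficient condition is due to Stegall (1983). It requires that all minimal weak\* uscos from Baire spaces into $X^*$ be generically single-valued. Kalenda (2002) showed that, consistently, a weak Asplund space can fail it.

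Our main result, Theorem 5.1, says that Stegall's condition becomes necessary and sufficient, both for paraconvex functions and for monotone multifunctions, once the Baire spaces are restricted to $\pi$-weight at most $\operatorname{dens}X$. This holds for every Banach space and needs no additional axioms. Sufficiency follows by a standard argument. The new part is necessity: an arbitrary minimal usco, whose domain has no relation to $X$, has to be reproduced inside a paraconvex function and a monotone multifunction on $X$ itself.

Section 2 gives the definitions and the proof of sufficiency. Section 3 establishes a selection principle, which is used in Section 4 to construct the functions and multifunctions. Section 5 contains the characterization and its consequences. In Section 6 we show that, after a supercompact cardinal is collapsed, the restriction on the $\pi$-weight can be dropped. In Section 7 we show, under the continuum hypothesis, that the Mazur theorem for paraconvex functions can fail in a weak Asplund space.

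## 2. Minimal uscos and α(·)-monotone multifunctions

Throughout, $X\neq\{0\}$, $D$ is the open unit ball of $X$, and $B^*$ is the closed unit ball of $X^*$ with the weak\* topology. The function $\alpha:[0,+\infty)\to[0,+\infty]$ is nondecreasing, and $\alpha(t)/t\to0$ as $t\downarrow0$.

A real function $f$ on a convex set is *strongly $\alpha(\cdot)$-paraconvex* if, for some $C>0$ and all $x,y$ and $0\le t\le1$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+C\min[t,1-t]\,\alpha(\|x-y\|).\tag{2.1}$$
A multifunction $\Gamma$ from a subset of $X$ into $X^*$ is *$\alpha(\cdot)$-monotone* if
$$(p-q)(x-y)+\alpha(\|x-y\|)\ge0\qquad(p\in\Gamma(x),\ q\in\Gamma(y)).\tag{2.2}$$
For $\alpha\equiv0$ it is *monotone*.

By an *usco* we mean a multifunction $T$ from a topological space $B$ into $B^*$ with nonempty values and closed graph. Equivalently, $T$ is upper semicontinuous with nonempty compact values. Every usco contains a minimal one. An usco is minimal if and only if, for all open $O\subset B$ and $W\subset B^*$,
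$$T(O)\cap W\ne\emptyset\ \Longrightarrow\ T(O')\subset W\ \text{ for some nonempty open }O'\subset O.\tag{2.3}$$

A *$\pi$-base* is a family of nonempty open sets such that each nonempty open set contains one of them. The *$\pi$-weight* is the least cardinality of a $\pi$-base. We say that $X$ has *property $S(\lambda)$* if every minimal usco from a Baire space of $\pi$-weight at most $\lambda$ into $B^*$ is generically single-valued.

*Stegall's class* consists of the spaces having $S(\lambda)$ for all $\lambda$. It contains all separable spaces and all Hilbert spaces. For these facts see Fabian (1997, Chapter 3). The next proposition is standard.

PROPOSITION 2.1 *Property $S(\lambda)$ passes to closed subspaces and finite products.*

*Proof.* Let $T$ be a minimal usco into the dual ball of $Y\subset X$. The usco $b\mapsto\{p\in B^*:p|_Y\in T(b)\}$ contains a minimal usco $T'$. By minimality, $T(b)=T'(b)|_Y$, so $T$ is single-valued wherever $T'$ is. For products, (2.3) shows that the coordinates of a minimal usco are minimal uscos. ■

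PROPOSITION 2.2 *Let $X$ have $S(\operatorname{dens}X)$. Then every $\alpha(\cdot)$-monotone multifunction $\Gamma$ with nonempty values on an open set $\Omega\subset X$ is generically single-valued.*

*Proof.* By the Baire theorem, each nonempty open subset of $\Omega$ contains an open ball $V$ in which, for some $n$, the points $y$ with $\Gamma(y)\cap nB^*\ne\emptyset$ are dense. Let $x\in V$, $p\in\Gamma(x)$ and $\|v\|=1$. For small $t>0$ take such a $y$ with $\|y-x-tv\|\le t^2$. Then $p(y-x)\le n(t+t^2)+\alpha(2t)$, whence $p(v)\le n$. After rescaling we may therefore assume $\Gamma(V)\subset B^*$.

The closure of the graph of $\Gamma$ in $V\times B^*$ contains the graph of a minimal usco $T$, which is generically single-valued. Suppose $T(x)=\{q\}$ and $p\in\Gamma(x)$. For $q_t\in T(x+tv)$, passing to the limit in (2.2) gives $(q_t-p)(v)\ge-\alpha(2t)/t$. Since $q_t\to q$ as $t\downarrow 0$, we obtain $q(v)\ge p(v)$ for all unit vectors $v$. Thus $\Gamma(x)=\{q\}$. The Banach category theorem finishes the proof. ■

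PROPOSITION 2.3 *If the conclusion of Proposition 2.2 holds for all $\alpha(\cdot)$, then every continuous strongly $\alpha(\cdot)$-paraconvex function $f$ on an open convex set $\Omega\subset X$ is generically Gateaux differentiable.*

*Proof.* The function $f$ is locally Lipschitz (Rolewicz, 2002, Proposition 5.7). By (2.1), its Clarke derivative satisfies
$$f^\circ(x;v)\le f(x+v)-f(x)+C\alpha(\|v\|)\qquad(x,\,x+v\in\Omega).$$
Hence the Clarke subdifferential is $2C\alpha(\cdot)$-monotone. Its values are nonempty, and $f$ is Gateaux differentiable wherever it is a singleton (Clarke, 1983). ■

## 3. Peak systems and a selection principle

In Sections 3 and 4 we put $\kappa=\operatorname{dens}X$ and assume that $X$ fails $S(\kappa)$. In particular, $\kappa$ is uncountable.

Fix a minimal usco $T$ on a Baire space $B$ witnessing the failure, and a $\pi$-base of $B$ of cardinality at most $\kappa$. Let $N$ be the set where $T$ is not single-valued. By the Banach category theorem, after passing to an open subset we may assume that $N$ is of the second category in every nonempty open subset of $B$. A point $z=(b,p)$ of the graph of $T$ lies *over* $O$ if $b\in O$. We write $\sup_O$ for the supremum over such $z$.

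LEMMA 3.1 *Let $(h_k)$ be a uniformly bounded family of real functions on the graph of $T$, indexed by a set of cardinality $\kappa$, and let $\varepsilon>0$. Every nonempty open $O_0\subset B$ contains a nonempty open $U$ such that, for each nonempty open $O\subset U$,*
$$\sup\nolimits_Oh_k>\sup\nolimits_Uh_k-\varepsilon\quad\text{for $\kappa$ many }k.$$

*Proof.* Otherwise there are nonempty open sets $O_0\supset O_1\supset\cdots$ such that $\sup_{O_{i+1}}h_k\le\sup_{O_i}h_k-\varepsilon$ with fewer than $\kappa$ exceptions $k$. For each $m$, some $k$ avoids the first $m$ exceptional sets. Then $\sup_{O_m}h_k\le\sup_{O_0}h_k-m\varepsilon$, which is impossible for large $m$. ■

A *peak system* consists of disjoint nonempty sets $J_1,J_2,\dots$, positive numbers $d_0=1,d_1,d_2,\dots$, points $y_j\in2D$ and functions $w_j:X\to[0,+\infty)$, subject to the following conditions for $j\in J_n$:

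(P1) $w_j$ is Lipschitz with constant $2^{-n}$, and $w_j\le d_{n-1}/100$ on $3D$.

(P2) $w_j(y_j)\ge d_n$, and $w_k(y_j)=0$ for $k\in J_n\setminus\{j\}$.

(P3) There are pairwise disjoint sets $C_j\subset J_{n+1}$ of cardinality $\kappa$ such that $y_k\in D_j:=y_j+(d_n/100)D$ for $k\in C_j$.

(P4) Every nonempty open subset of $D$ contains points $y_k$, $k\in J_m$, with $m$ arbitrarily large.

Observe that $d_n\le d_{n-1}/100$ and $D_j\subset3D$. Given open sets $U_j\subset B$, put
$$W_n(b,x)=\sup\{w_j(x):j\in J_n,\ b\in U_j\},$$
where the empty supremum is $0$. For $z=(b,p)$ in the graph of $T$, put
$$H_n(z,x)=p(x)+\sum_{m=1}^nW_m(b,x),\qquad f_n(x)=\sup_zH_n(z,x).$$
Define $H$ and $f$ in the same way, using the infinite sum. All these functions are 2-Lipschitz in $x$, and on $3D$
$$0\le H-H_n\le d_n/50.\tag{3.1}$$

As in smooth variational principles (Deville, Godefroy and Zizler, 1993), small perturbations will force a supremum to be attained. Here it must be attained over $N$, and at all points of a value of $T$ simultaneously.

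THEOREM 3.2 *For every peak system, the sets $U_j$ can be chosen so that*
$$Z=\{x\in D:\text{ for some }b\in N,\ H((b,p),x)=f(x)\text{ for all }p\in T(b)\}$$
*is of the second category in $X$.*

*Proof.* We choose nonempty open sets $U_j$, $j\in J_n$, by induction on $n$, with three properties.

(U1) $H_{n-1}(z,y_j)>f_{n-1}(y_j)-d_n/10$ for all $z$ over $U_j$.

(U2) For every nonempty open $O\subset U_j$, there are $\kappa$ many $k\in C_j$ with
$$\sup\nolimits_OH_{n-1}(\cdot,y_k)>\sup\nolimits_{U_j}H_{n-1}(\cdot,y_k)-d_{n+1}/10.$$

(U3) Every nonempty open $O\subset U_j$ contains $U_k$ for some $k\in C_j$.

The functions $W_m(\cdot,x)$ are lower semicontinuous. Together with (2.3), this shows that if the inequality in (U1) holds at one point over an open set $O$, then it holds everywhere over a nonempty open subset of $O$. Lemma 3.1 then gives $U_j\subset O$ satisfying (U1) and (U2). We can always take $O=B$, and we do so for $n=1$.

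Suppose the levels up to $n$ have been chosen with (U1) and (U2). Let $j\in J_n$ and $x\in D_j$. Then $w_j(x)\ge0.99d_n$, while $w_k(x)\le0.01d_n$ for the other $k\in J_n$. In particular $f_n(x)\le f_{n-1}(x)+w_j(x)$. For $z$ over $U_j$, (U1) and the Lipschitz bounds give
$$H_n(z,x)=H_{n-1}(z,x)+w_j(x)\ge f_{n-1}(x)+w_j(x)-0.14d_n.\tag{3.2}$$
For all other $z$ we have $H_n(z,x)\le f_{n-1}(x)+0.01d_n$. Hence
$$\begin{aligned}H_n(z,x)&\ge f_n(x)-d_n/5&&\text{if $z$ is over }U_j,\\ H_n(z,x)&\le f_n(x)-d_n/2&&\text{otherwise.}\end{aligned}\tag{3.3}$$

By (U2), (3.2) and (3.3), each nonempty open $O\subset U_j$ satisfies
$$\sup\nolimits_OH_n(\cdot,y_k)>f_n(y_k)-d_{n+1}/10$$
for $\kappa$ many $k\in C_j$. By transfinite recursion, assign distinct such indices $k(O)$ to the members $O\subset U_j$ of the $\pi$-base. Choose $U_{k(O)}\subset O$ satisfying (U1) and (U2). For the remaining $k\in J_{n+1}$, choose any $U_k$ satisfying (U1) and (U2). This secures (U3) at level $n$ and completes the induction.

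We need two consequences. First, by (3.1) and (3.3), for $j\in J_n$,
$$H(z,x)\ge f(x)-d_n\qquad(x\in D_j,\ z\text{ over }U_j).\tag{3.4}$$
Second,
$$j\in J_n,\ l\in J_m,\ m>n,\ y_l\in D_j\quad\Longrightarrow\quad U_l\subset U_j.\tag{3.5}$$
Indeed, for $z$ over $U_l$, (U1) and (3.1) give $H_n(z,y_l)>f_n(y_l)-d_m/10-d_n/50$. By (3.3), $z$ lies over $U_j$.

Now let $F_1,F_2,\dots$ be closed nowhere dense subsets of $X$. We shall find a point of $Z$ outside their union. Given $i$, $j$ and a nonempty open $O\subset U_j$, there is an index $l$ of a higher level than $j$ with
$$U_l\subset O,\qquad\overline{D_l}\subset D_j\setminus F_i,\tag{3.6}$$
provided that $D_j\subset D$. To see this, take $k\in C_j$ with $U_k\subset O$. The open set $(D_j\cap D_k)\setminus F_i$ is nonempty. By (P4) it contains $\overline{D_l}$ for some $l$ of a higher level than $k$, and (3.5) gives $U_l\subset U_k$.

Start with $\mathcal A_0=\{j_0\}$, where $D_{j_0}\subset D$. For each $j\in\mathcal A_{i-1}$, take a maximal family of indices $l$ of higher level such that the sets $U_l\subset U_j$ are disjoint and $\overline{D_l}\subset D_j\setminus F_i$. Let $\mathcal A_i$ be the union of these families. By (3.6), $\bigcup_{l\in\mathcal A_i}U_l$ is open and dense in $U_{j_0}$.

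Some $b\in N$ therefore belongs to all these unions. It determines indices $j_i\in\mathcal A_i$ with $b\in U_{j_i}$ and $\overline{D_{j_i}}\subset D_{j_{i-1}}\setminus F_i$. These balls have a common point $x\notin\bigcup_iF_i$. By (3.4), $x\in Z$. ■

## 4. Construction of paraconvex functions and monotone multifunctions

We use three peak systems, all built in the same way from unit vectors $e_\xi$, $\xi<\kappa$. Split $\kappa$ into sets $I_1,I_2,\dots$ of cardinality $\kappa$, and put $J_0=\emptyset$. At step $n$ choose:

- a nonempty set $Q_n$ of cardinality at most $\kappa$, consisting of all $y_j$, $j\in J_{n-1}$, and some points of $D$;
- a number $0<t_n<d_{n-1}/100$;
- disjoint sets $I_n(y)\subset I_n$, $y\in Q_n$, each of cardinality $\kappa$.

Put $J_n=\bigcup_yI_n(y)$ and $y_\xi=y+t_ne_\xi$ for $\xi\in I_n(y)$. Then $y_\xi\in2D$, and (P3) holds with $C_j=I_n(y_j)$.

It remains to provide nonnegative functions $\psi_\xi$, $\xi\in J_n$, which are uniformly Lipschitz and uniformly bounded on $3D$, and satisfy
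$$\inf_{\xi\in J_n}\psi_\xi(y_\xi)>0,\qquad\psi_\eta(y_\xi)=0\quad(\eta\ne\xi\text{ in }J_n).\tag{4.1}$$
For every sufficiently small $c_n>0$, conditions (P1) and (P2) then hold with $w_\xi=c_n\psi_\xi$ and $d_n=c_n\inf\psi_\xi(y_\xi)$. In each case (P4) will follow from $t_n\to0$ and the fact that every nonempty open subset of $D$ meets $Q_n$ for all large $n$.

For the first two constructions, fix a dense set $\{z_\xi:\xi<\kappa\}$ in $X$. Put $Y_\xi=\overline{\operatorname{span}}\{e_\eta:\eta<\xi\}$. For $\xi<\kappa$ this is a proper subspace. Let $z_\eta$ be the first point outside it, and choose by the Riesz lemma a unit vector $e_\xi\in Y_\xi+\mathbb Rz_\eta$ with
$$\operatorname{dist}(e_\xi,Y_\xi)\ge3/4.\tag{4.2}$$
By induction $z_\xi\in Y_{\xi+1}$, so $Y_\kappa=X$.

PROPOSITION 4.1 *If $X$ fails $S(\operatorname{dens}X)$, there is a Lipschitz strongly $t^2$-paraconvex function on $X$ whose set of points of Gateaux nondifferentiability is of the second category.*

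*Proof.* Inductively, the points of level $n-1$ are $\delta$-separated for some $0<\delta\le1/n$. Extend them, by points of $D$, to a maximal $\delta$-separated set $Q_n$. Take $t_n\le\delta/4$. The new points are then $t_n/2$-separated. Put
$$r_n=t_n/5,\qquad\varphi(s)=\big((1-s^2)^+\big)^2,\qquad\psi_\xi(x)=\varphi(\|x-y_\xi\|/r_n).$$
The supports of these functions are at mutual distance at least $t_n/10$, and (4.1) holds. Require also $4c_n/r_n^2\le2^{-n}$.

The function $\theta(s)=-c_n\varphi(s/r_n)$ is nondecreasing on $[0,+\infty)$ and satisfies
$$\theta(s')\ge\theta(s)+\theta'(s)(s'-s)-2^{-n}(s'-s)^2.$$
For $\|v\|=1$, the function $\tau\mapsto\|x+\tau v-y_\xi\|$ is convex and 1-Lipschitz. Hence $\tau\mapsto-w_\xi(x+\tau v)+2^{-n}\tau^2$ has an affine support at every point, so it is convex. Convexity is a local property and the supports are separated. Thus the same holds when $w_\xi$ is replaced by the sum over any subset of $J_n$.

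Apply Theorem 3.2. Put $P=\sum_jw_j$ and $P_b=\sum_{j:\,b\notin U_j}w_j$, with $j$ ranging over all levels. Then $\tau\mapsto-P_b(x+\tau v)+\tau^2$ is convex. Since the supports within a level are disjoint,
$$g:=f-P=\sup_{(b,p)}\,(p-P_b).$$
So $g$ is Lipschitz and $\tau\mapsto g(x+\tau v)+\tau^2$ is convex. This means that
$$g(tx+(1-t)y)\le tg(x)+(1-t)g(y)+t(1-t)\|x-y\|^2.$$

Let $x\in Z$, with corresponding $b\in N$. Choose $p,p'\in T(b)$ and a unit vector $v$ with $(p-p')(v)>0$. Both $p-P_b$ and $p'-P_b$ touch $g$ from below at $x$. Therefore
$$g(x+\tau v)+g(x-\tau v)-2g(x)\ge\tau(p-p')(v)-2\tau^2,$$
and $g$ is not Gateaux differentiable at $x$. ■

In the next proof the lack of convexity is compensated by a telescoping sum. It is a nonlinear counterpart of the triangular skew operator of Gossez (1972).

PROPOSITION 4.2 *If $X$ fails $S(\operatorname{dens}X)$, there is a monotone multifunction on $X$, with nonempty values and bounded range, which is multivalued on a set of the second category.*

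*Proof.* Put $\rho_\xi(x)=\operatorname{dist}(x,Y_\xi)$ and $u_\xi=\rho_\xi-\rho_{\xi+1}\ge0$. Each $\rho_\xi$ is convex and 1-Lipschitz. For fixed $x$, the map $\xi\mapsto\rho_\xi(x)$ is continuous at limit ordinals and vanishes at $\kappa$. By transfinite induction,
$$\sum_{\xi<\kappa}u_\xi(x)=\|x\|.\tag{4.3}$$

Let $Q_n$ consist of the points of level $n-1$ and all $z_\eta\in D$. Each of them lies in some $Y_\xi$ with $\xi<\kappa$. Discarding initial segments, we may arrange that $y\in Y_\xi$ for all $\xi\in I_n(y)$. For $\xi\in J_n$, put
$$\ell_\xi=\rho_\xi-\frac3{t_n}\rho_{\xi+1}-\frac{t_n}2,\qquad\psi_\xi=\ell_\xi^+.$$
By (4.2), $\psi_\xi(y_\xi)\ge t_n/4$. If $\eta>\xi$, then $\rho_\eta(y_\xi)=0$. If $\eta<\xi$, then $\rho_{\eta+1}(y_\xi)\ge3t_n/4$ and $\rho_\eta(y_\xi)<2$. This proves (4.1). Require also $3c_n/t_n\le t_n/2$, and apply Theorem 3.2.

Fix $x\in Z$ and a corresponding point $b=b(x)$. If $\xi\in J_n$ and $\ell_\xi(x)>0$, then $u_\xi(x)>t_n/2$. By (4.3), there are only finitely many such $\xi$ in $J_n$. So for each $n$ with $W_n(b,x)>0$ we can select an index at which this supremum is attained. Let $A(x)$ be the set of selected indices.

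Let $x'\in X$ and put $h_\xi=\rho_\xi(x')-\rho_\xi(x)$. For $p\in T(b)$, the definition of $Z$ gives
$$f(x')-f(x)\ge p(x'-x)+\sum_n\ \sum_{\xi\in A(x)\cap J_n}c_n\Big(h_\xi-\frac3{t_n}h_{\xi+1}\Big).$$
Add $\sum_\xi u_\xi(x)(h_\xi+h_{\xi+1})$ to both sides. For $\xi\in A(x)\cap J_n$ we have $c_n\le3c_n/t_n\le u_\xi(x)$. Thus the right side becomes $p(x'-x)+\sum_\xi a_\xi h_\xi$, where the coefficients depend only on $x$ and satisfy $a_\xi\ge0$ and $\sum a_\xi\le3$.

Choose subgradients $q_\xi$ of $\rho_\xi$ at $x$, and put $q(x)=\sum a_\xi q_\xi$. Since $h_\xi\ge q_\xi(x'-x)$,
$$(p+q(x))(x'-x)\le f(x')-f(x)+\sum_\xi u_\xi(x)(h_\xi+h_{\xi+1}).\tag{4.4}$$

Now let also $x'\in Z$ and $p'\in T(b(x'))$. Add (4.4) to the same inequality with $x$ and $x'$ interchanged. Because $u_\xi(x')-u_\xi(x)=h_\xi-h_{\xi+1}$, we get
$$\big(p+q(x)-p'-q(x')\big)(x-x')\ge\sum_\xi(h_\xi^2-h_{\xi+1}^2)=h_0^2\ge0.$$
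The sum converges absolutely by (4.3), and it telescopes because $h_\xi$ is continuous at limit ordinals and $h_\kappa=0$. Hence $x\mapsto T(b(x))+q(x)$ is monotone on $Z$. It is multivalued at every point of $Z$, and its range lies in $4B^*$.

By the theorem of Debrunner and Flor (1964; see also Phelps, 1997), if $G\subset X\times4B^*$ is monotone and $x\in X$, then $G\cup\{(x,p)\}$ is monotone for some $p\in4B^*$. A maximal monotone extension within $X\times4B^*$ therefore has nonempty values on all of $X$. ■

For convex functions we use an additional hypothesis:

(B) There is a biorthogonal system $(e_\xi,e_\xi^*)_{\xi<\operatorname{dens}X}$ with $\|e_\xi\|=1$ and $\sup\|e_\xi^*\|<+\infty$, such that the vectors annihilated by all but finitely many $e_\xi^*$ are dense in $X$.

PROPOSITION 4.3 *If $X$ satisfies* (B) *and fails $S(\operatorname{dens}X)$, then $X$ is not weak Asplund.*

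*Proof.* Take a dense set $Q\subset D$ of such vectors, of cardinality $\kappa$, with $0\in Q$. Let $Q_n$ consist of the points of level $n-1$ and the points of $Q$ annihilated by all $e_\xi^*$, $\xi\in\bigcup_{m\ge n}I_m$. By induction, these functionals annihilate all of $Q_n$. Hence $\psi_\xi=(e_\xi^*)^+$ satisfies (4.1).

In Theorem 3.2 the functions $H(z,\cdot)$ and $f$ are now convex. For $x\in Z$ and $p,p'\in T(b)$, we have $f(x+\tau v)+f(x-\tau v)-2f(x)\ge\tau(p-p')(v)$. So $f$ is not Gateaux differentiable at any point of $Z$. ■

## 5. The Mazur theorem for strongly α(·)-paraconvex functions

THEOREM 5.1 *Let $X$ be a real Banach space of density $\kappa$. The following conditions are equivalent.*

(a) *For every $\alpha(\cdot)$, every continuous strongly $\alpha(\cdot)$-paraconvex function on an open convex subset of $X$ is generically Gateaux differentiable.*

(b) *Every Lipschitz strongly $t^2$-paraconvex function on $X$ is generically Gateaux differentiable.*

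(c) *For every $\alpha(\cdot)$, every $\alpha(\cdot)$-monotone multifunction with nonempty values on an open subset of $X$ is generically single-valued.*

(d) *Every monotone multifunction on $X$ with nonempty values and bounded range is generically single-valued.*

(e) *$X\times\ell^2(\kappa)$ is weak Asplund.*

(f) *$X$ has property $S(\kappa)$.*

*Proof.* Propositions 2.2 and 2.3 give (f)⇒(c)⇒(a). The implications (a)⇒(b) and (c)⇒(d) are immediate. If (f) holds, then $X\times\ell^2(\kappa)$ has $S(\kappa)$ by Proposition 2.1. It therefore satisfies (a), which gives (e).

If (f) fails, then (b) and (d) fail by Propositions 4.1 and 4.2. Moreover, $X\times\ell^2(\kappa)$ fails $S(\kappa)$ and satisfies (B). So (e) fails by Proposition 4.3. ■

We say that $X$ has *property* (M) if these conditions hold. Larman and Phelps (1979) asked whether weak Asplund spaces are stable under closed subspaces and under products with $\mathbb R$. For property (M), both questions have positive answers.

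COROLLARY 5.2 *If $X$ has* (M)*, then so do its closed subspaces, its finite powers and its products with separable Banach spaces. Property* (M) *depends only on the homeomorphism type of the weak\* dual ball.*

*Proof.* Apply (f) and Proposition 2.1. For the last assertion, recall that $\operatorname{dens}X$ is the weight of $B^*$. ■

Proposition 4.3 also yields

COROLLARY 5.3 *A space satisfying* (B) *has* (M) *if and only if it is weak Asplund.*

## 6. Relation to Stegall's class

Every space in Stegall's class has (M). The converse can consistently fail. Kalenda (2002), under assumptions equiconsistent with a measurable cardinal, found a weak Asplund space outside Stegall's class. It is the space of continuous functions on an interval split at the points of a set $A$. The jump functionals at the points of $A$ show that it satisfies (B), so it has (M).

We now show that the converse can also hold for all Banach spaces at once. We use the following principle:

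(G) For each cardinal $\lambda$, some $\sigma$-closed forcing adds an elementary embedding $j$ of the ground model into a transitive class $M$, with critical point $\omega_2$, such that $j(\omega_2)>\lambda$ and $j[\lambda]\in M$.

It holds after a supercompact cardinal is Levy collapsed to $\omega_2$ with countable conditions (see König, 2004). The proof below follows the usual method of reflecting games by such embeddings.

THEOREM 6.1 *Assume* (G)*. A Banach space has* (M) *if and only if it belongs to Stegall's class.*

*Proof.* By a *scheme* on a linear subspace $Y\subset X$ we mean a partially ordered set $P$ together with sublinear functionals $s_U\le\|\cdot\|$ on $Y$, $U\in P$. We require that $s_{U'}\le s_U$ for $U'\le U$, and that for all $U\in P$, $x\in Y$ and $\varepsilon>0$,
$$-s_{U'}(-x)>s_U(x)-\varepsilon\quad\text{for some }U'\le U.\tag{6.1}$$
Let $\widehat P$ be the space of nonincreasing sequences in $P$, with the topology inherited from the power of the discrete space $P$. It is completely metrizable. Call $\sigma\in\widehat P$ *bad* if $\inf_n[s_{\sigma_n}(x)+s_{\sigma_n}(-x)]>0$ for some $x\in Y$. Call the scheme *essential* if the bad sequences form a set of the second category.

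Suppose $X$ is not in Stegall's class, as witnessed by a minimal usco $T$ on $B$.

*Step 1: $X$ carries an essential scheme.* Let $P$ consist of the nonempty open subsets of $B$, and put $s_U(x)=\sup\{p(x):p\in T(U)\}$. Then (6.1) follows from (2.3).

Let $G_n\subset\widehat P$ be open and dense. By taking maximal disjoint families, construct sets $\mathcal A_n$ of finite nonincreasing sequences with the following properties. Each member properly extends a member of $\mathcal A_{n-1}$, its cylinder lies in $G_n$, and the last terms of the members are disjoint and have dense union in $B$. Some point $b$ at which $T$ is multivalued lies in all these unions. It determines $\sigma\in\bigcap G_n$ with $b\in\bigcap\sigma_n$. This $\sigma$ is bad.

*Step 2: the scheme stays essential after $\sigma$-closed forcing.* Such forcing changes neither $\widehat P$ nor the set of bad sequences. Suppose a condition forces that the sets $\dot G_n$ are open and dense. Construct families $\mathcal A_n$ of pairs $(s,r_s)$, where $s$ is a finite sequence and $r_s$ is a stronger condition forcing the cylinder of $s$ into $\dot G_n$. Make the cylinders in each family disjoint with dense union, and let each pair extend a pair of the preceding family in both coordinates. Some bad $\sigma$ lies in all the unions. The conditions along $\sigma$ have a lower bound, which forces $\sigma\in\bigcap\dot G_n$.

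*Step 3: reflection.* Apply (G) with $\lambda\ge|P|+|X|$. The embedding $j$ fixes all reals. Hence $j[X]$ is a linear subspace of $j(X)$, and $j[P]$ indexes an isomorphic copy of our scheme on it. This copy belongs to $M$. So does every sequence in $j[P]$, because it equals $j(\sigma)$ for a sequence $\sigma$ of the ground model.

By Step 2 the copy is essential in the extension, and hence in $M$. Also, in $M$ the set $j[P]$ has cardinality less than $j(\omega_2)$. By elementarity, in the ground model some linear subspace $Y\subset X$ carries an essential scheme with at most $\aleph_1$ indices. From now on $P$ denotes this scheme.

*Step 4: return to uscos.* By the Hahn–Banach theorem and compactness,
$$\sigma\mapsto\{p\in B^*:p|_Y\le s_{\sigma_n}\text{ for all }n\}$$
is an usco on $\widehat P$. Let $T'$ be a minimal usco contained in it. Fix $\sigma$ and $x\in Y$. By (6.1), there is a sequence agreeing with $\sigma$ up to place $n$ at which all values $p$ of $T'$ satisfy $p(x)>s_{\sigma_n}(x)-1/n$. As the graph is closed, some $p\in T'(\sigma)$ satisfies $p(x)\ge\inf_ns_{\sigma_n}(x)$.

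Applying this also to $-x$, we see that $T'$ is multivalued at every bad $\sigma$. Thus $X$ fails $S(\aleph_1)$. Since $X$ is nonseparable, it fails (M) by Theorem 5.1. ■

## 7. Relation to weak Asplund spaces

THEOREM 7.1 *Assume the continuum hypothesis. There is a compact space $K$ such that $C(K)$ is weak Asplund, has density $\aleph_1$, and fails* (M)*. In particular, some Lipschitz strongly $t^2$-paraconvex function on $C(K)$ is not generically Gateaux differentiable.*

The construction combines splitting of points, as in Kenderov, Moors and Sciffer (2001) and Kalenda (2002), with Kunen's method of making all finite powers hereditarily separable (see Negrepontis, 1984).

Let $\Delta=\{0,1\}^{\mathbb N}$ carry its usual measure. The letter $I$ will denote cylinders, that is, sets given by fixing an initial segment. By the continuum hypothesis there is an uncountable set $A=\{a_\xi:\xi<\omega_1\}\subset\Delta$ meeting each null set in a countable set.

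Put $K=\Delta\cup\{a^+:a\in A\}$, where the $a^+$ are new points. Let $\pi:K\to\Delta$ fix $\Delta$ and send $a^+$ to $a$. Write $\tilde E=\pi^{-1}(E)$. Let $R_n(a)$ be the cylinder of points which first differ from $a$ at place $n$.

We define recursively sets $W_\xi\subset K$, and put $V_\xi=\{a\in A:a^+\in W_\xi,\ a\notin W_\xi\}$. Enumerate all countable subsets of the powers $A^k$, $k\ge1$, as $S_\eta$, $\eta<\omega_1$. At stage $\xi$ consider the sets
$$E=\{b_k:(b_1,\dots,b_k)\in S_\eta,\ b_i\in V_{\eta_i}\cap I_i\text{ for }i<k\},\tag{7.1}$$
where $\eta,\eta_i<\xi$ and the $I_i$ are cylinders. Keep only those $E\subset\{a_\zeta:\zeta<\xi\}$ which accumulate at $a_\xi$ in $\Delta$. There are countably many of them, and each meets infinitely many $R_n(a_\xi)$.

Assign to each such $E$ infinitely many cylinders $R_n(a_\xi)$ meeting it, using no cylinder twice and leaving infinitely many unused. In each assigned cylinder pick $a_\zeta\in E$, and let $W_\xi$ coincide with $W_\zeta$ over that cylinder. Over each unused cylinder let $W_\xi$ be full or empty, with both cases occurring infinitely often. Finally, let $a_\xi^+\in W_\xi$ and $a_\xi\notin W_\xi$. Then, for every $E$ kept at stage $\xi$,
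$$E\cap V_\xi\text{ accumulates at }a_\xi\text{ in }\Delta.\tag{7.2}$$
By induction, $V_\xi$ is countable and consists precisely of the points whose fibre is split by $W_\xi$.

Give $K$ the topology whose base is the algebra generated by all $\tilde I$ and $W_\xi$. Induction on $\xi$ gives the following local description. Over a sufficiently small cylinder around $s\in\Delta$, each member of the algebra coincides with $\emptyset$, with $K$, or, if $s=a_\xi$, with $W_\xi$ or its complement. Hence every ultrafilter of the algebra is determined by a point, and $K$ is compact Hausdorff. It also follows that the indicators of the sets $\tilde I$ and $W_\xi\cap\tilde I$ span a dense subspace of $C(K)$. Since the countable sets $V_\xi$ cover $A$, there are uncountably many distinct $W_\xi$. Thus $\operatorname{dens}C(K)=\aleph_1$.

Let $L$ be the set $A$ with the topology induced by $a\mapsto(a^+,a)\in K^2$. The sets $V_\xi\cap I$ with $a_\xi\in I$ form a base at $a_\xi$. We use the elementary fact that the product of a hereditarily separable space and a second countable space is hereditarily separable.

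LEMMA 7.2 *All finite powers of $L$ are hereditarily separable.*

*Proof.* We use induction on $k$. Let $F\subset L^k$. Tuples with a repeated coordinate are covered by the induction hypothesis. After a finite partition and permutations of coordinates, we may assume that the last coordinate of each tuple has strictly the largest index.

Some $S_\eta\subset F$ is dense in $F$ for the topology of $L^{k-1}\times\Delta$. Consider a tuple of $F$ whose last index exceeds $\eta$ and all indices occurring in $S_\eta$. By (7.1) and (7.2), it lies in the closure of $S_\eta$ in $L^k$. Only countably many tuples remain. ■

LEMMA 7.3 *Every family $\mathcal F$ of affine functions $\mu+c$ on $C(K)$, with $\|\mu\|\le1$, has a countable subfamily with the same pointwise supremum.*

*Proof.* For each rational $\varepsilon>0$ and each member of $\mathcal F$, remove finitely many fibres from $\mu$ and write
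$$\mu=\nu+\sum_{i=1}^k(\beta_i\delta_{b_i^+}+\gamma_i\delta_{b_i}),$$
where $b_i\in A$ and $|\nu|(\tilde E)\le\varepsilon$ for all countable $E\subset A$. The data
$$(\pi_*\nu,\ \pi_*|\nu|,\ \beta,\ \gamma,\ c;\ b_1,\dots,b_k)$$
lie in the product of a second countable space and $L^k$; the measures carry the weak\* topology. By Lemma 7.2 there is a countable subfamily whose data are dense among these, for each $\varepsilon$ and $k$.

Fix $\mu+c\in\mathcal F$, $\varepsilon$, and a finitely valued $x\in C(K)$. The set of points over which $x$ is nonconstant is compact, countable and contained in $A$. It therefore has a clopen neighbourhood $O\subset\Delta$ with $\pi_*|\nu|(O)<2\varepsilon$. Outside $\tilde O$ we have $x=\hat x\circ\pi$ for some $\hat x\in C(\Delta)$ vanishing on $O$. For every measure $\nu'$,
$$|\nu'(x)-\pi_*\nu'(\hat x)|\le\|x\|\,\pi_*|\nu'|(O).$$
Hence a member of the subfamily with sufficiently close data differs from $\mu+c$ at $x$ by at most $(4\|x\|+1)\varepsilon$. Since finitely valued functions are dense, the lemma follows. ■

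*Proof of Theorem 7.1.* We first show that $C(K)$ is weak Asplund. By localization and rescaling, it suffices to consider a 1-Lipschitz convex function $g$ on the whole space.

For each cylinder $I$ and rational $m\in(0,1]$, apply Lemma 7.3 to the affine minorants $\mu+c$ of $g$ such that $|\mu|(\pi^{-1}(s))\ge m$ for some $s\in I$. Choose one such $s$ for each selected minorant. The chosen points form a countable set $S$.

Let $O\supset S$ be open in $\Delta$. Let $E(I,m)$ be the set of points at which $g$ has a subgradient $\mu$ satisfying
$$|\mu|(\tilde I)<3m/2,\qquad|\mu|(\pi^{-1}(s))\ge m\ \text{ for some }s\in I\setminus O.\tag{7.3}$$
We claim that $E(I,m)$ is nowhere dense.

Suppose it is dense in a ball of radius $2t$ around $x_0\in E(I,m)$. Some selected minorant satisfies $\mu'(x_0)+c'>g(x_0)-tm/8$. Its chosen point lies in a cylinder $I'\subset I\cap O$. Take $v\in C(K)$ supported in $\tilde I'$ with $\|v\|\le1$ and $\mu'(v)>7m/8$. There is a point $x=x_0+tv+w\in E(I,m)$ with $\|w\|<tm/16$. Its subgradient $\mu$ from (7.3) satisfies
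$$\mu(x-x_0)\ge g(x)-g(x_0)>\mu'(x-x_0)-tm/8.$$
Hence $|\mu|(\tilde I')\ge\mu(v)>5m/8$. Since $I'\subset O$, this contradicts (7.3), and the claim follows.

Every point having a subgradient which charges a fibre outside $O$ lies in some $E(I,m)$. Apply the claim to open sets $O_n\supset S$ whose measures tend to $0$. The set $A_0=A\cap\bigcap O_n$ is countable. Thus, at a generic $x$, no subgradient charges a fibre over $A\setminus A_0$.

A continuous convex function is generically differentiable in any fixed direction. So at a generic $x$, moreover, the difference $\nu$ of any two subgradients vanishes on all $\tilde I$ and on all $W_\xi\cap\tilde I$ with $a_\xi\in A_0$. If $a_\xi\notin A_0$, then $W_\xi\cap\tilde I$ is, apart from the $\nu$-null point $a_\xi^+$, a countable disjoint union of sets $\tilde I'$ and $W_\eta\cap\tilde I'$ with $\eta<\xi$. By induction $\nu$ vanishes on all these sets, so $\nu=0$. Hence $g$ is generically Gateaux differentiable.

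It remains to show that (M) fails. Let $B$ be $\Delta$ with the density topology, densities being computed along cylinders. This is a Baire space whose sets of the first category are exactly the null sets (Oxtoby, 1980, Chapter 22). The density interiors of closed sets of positive measure form a $\pi$-base of cardinality at most $\aleph_1$.

Let $T$ be a minimal usco on $B$ contained in $s\mapsto\{\delta_k:\pi(k)=s\}$. Every neighbourhood of $a_\xi$ in $B$ meets all but finitely many $R_n(a_\xi)$. Over infinitely many of these cylinders $W_\xi$ is full, and over infinitely many it is empty. By upper semicontinuity, $T(a_\xi)=\{\delta_{a_\xi},\delta_{a_\xi^+}\}$. The set $A$ is not null, so $C(K)$ fails $S(\aleph_1)$. Theorem 5.1 completes the proof. ■

For density $\aleph_1$ some additional axiom is needed, provided Martin's Maximum is consistent. Under that axiom, every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$ (Todorčević, 2006). Lifting the basis gives (B), so Corollary 5.3 applies. We do not know whether a weak Asplund space of larger density without (M) can be constructed in ZFC.
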